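\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Matching Risk Bounds and the Minimum Trigger Size\\ for Poisoning Backdoor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A poisoning backdoor attack adds a fixed trigger to part of the training data, so that the trained model obeys the attacker on triggered inputs and behaves normally on the others. Wang et al.\ (ICLR 2024) bounded the two resulting risks and found the order of the smallest successful trigger for Gaussian data, in the $\ell_2$-norm and at a fixed poisoning ratio. We give risk bounds that match up to constants for every data distribution and every learner. Our main result then determines the worst-case minimum trigger magnitude over all log-concave class distributions with a given covariance. It covers every $\ell_q$-norm with $2\le q\le\infty$, allows a vanishing poisoning ratio, and has constants free of the dimension and the covariance. At risk level $e^{-L}$, the $\ell_2$ answer is $L$ divided by the square root of the sum of the $L$ largest eigenvalues of the inverse covariance. A trigger built from four clean samples attains this order, while the direction of least variance can be worse by a factor of order $\sqrt L$. We also obtain the exact Gaussian threshold, confirm a conjecture of Wang et al.\ on nearest neighbors in their Gaussian model, and treat generative models.
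\end{abstract}

\section{Introduction}

Training data are often collected from sources that the learner cannot audit. This exposes the learner to backdoor attacks, in which an adversary stamps a trigger on some training inputs and gives them a label of its choice \citep{gu,chen}. The trained model then returns that label whenever the trigger appears, and looks healthy on ordinary test data. Since a large trigger is easy to spot, much effort has gone into designing small ones \citep{wanet}. How small a working trigger can be is therefore a basic question.

Wang et al.\ \citep{wang} put this question in statistical terms. They call an attack successful if the risks on clean and triggered inputs are both at most of the order of the risk of an unpoisoned model. Their main theorems bound these risks from above by a tail probability in the direction of the trigger $\eta$, and from below by a local minimum of the density. The bounds do not match. For Gaussian classes with least covariance eigenvalue $\sigma_p$ and clean risk $n^{-\gamma}$, their proof places the critical value of $\norm{\eta}_2^2$ between $2\gamma\sigma_p\ln n$ and $32\gamma\sigma_p\ln n$. They list other distributions, other norms and a vanishing poisoning ratio as open directions. This paper treats the three together.

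\subsection{Main contributions}

$\bullet$ On the theoretical side, Section~\ref{sec:finite} gives two-sided risk bounds with no assumption on the data. They contain the upper bound of \citep{wang} and, for power-type losses, give a necessary and sufficient condition for success. Our main results, Theorems~\ref{thm:upper} and~\ref{thm:lower}, then optimize over the trigger. For an explicit quantity $s_q(\Sigma,L)$, some trigger of $\ell_q$-norm at most $94\,s_q(\Sigma,L)$ works at level $e^{-L}$ for any given log-concave classes with covariance at most $\Sigma$. For suitable such classes, no trigger of norm at most $s_q(\Sigma,L)/2$ gets below that level, whatever the learner does. Sections~\ref{sec:asymp} and~\ref{sec:gen} give asymptotic and generative versions.

$\bullet$ On the applied side, we revisit the three questions of \citep{wang}.

(Q1) \textit{What decides whether an attack succeeds?}\\
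At a fixed poisoning ratio, only the learner's ordinary risk and one overlap integral matter. At a vanishing ratio the algorithm matters as well. For $k$-nearest neighbors on Gaussian data, the transition occurs at $k$ poisoned samples.

(Q2) \textit{Which trigger should be used?}\\
Outside the Gaussian case, the least-variance direction can have the wrong order. In the $\ell_2$-norm, a trigger of the optimal worst-case order is obtained by passing differences of clean samples through the inverse covariance, truncated to the $L$ directions of least variance.

(Q3) \textit{How large must the trigger be?}\\
Let $\varepsilon$ be the target risk, $\rho$ the poisoning ratio and $\sigma_1\ge\dots\ge\sigma_p$ the covariance eigenvalues. Against a learner that fits the poisoned distribution, the worst-case minimum $\ell_2$-norm over log-concave classes has order
\[
\frac{L}{\sqrt{\sigma_p^{-1}+\sigma_{p-1}^{-1}+\dots+\sigma_{p-d+1}^{-1}}},
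\qquad L=\ln\frac1{\rho\varepsilon},\quad d=\min\{p,\lfloor L\rfloor\}.
\]
For $2<q\le\infty$ the denominator is the value of a convex program. For Gaussian classes and fixed $\rho$, the critical value of $\norm{\eta}_2^2$ is $(8\gamma\sigma_p+o(1))\ln n$.

\subsection{Related work}

\textbf{Risk bounds for backdoor attacks.}
The closest work is \citep{wang}, from which we take the model, the loss assumption and the definition of success. Earlier explanations of backdoors rest on excess capacity \citep{manoj} and on the adaptability hypothesis \citep{xian}. Later work treats convolutional networks \citep{liliu} and clean-label attacks \citep{yu}. Vanishing poisoning ratios have been studied for particular learners: kernel smoothing \citep{xian}, linear models and ReLU networks with a single poison \citep{peinemann}, and a network model in which trigger strength is traded against the ratio \citep{seddik}.

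\textbf{Choice of the trigger.}
Flynn et al.\ \citep{flynn} show that the least-variance direction is optimal for ridge regression on high-dimensional Gaussian mixtures. Yang et al.\ \citep{yang} design $\ell_\infty$ triggers by maximizing the proxy $\eta^\top\Sigma^{-1}\eta$. We know of no earlier matching bounds on the trigger magnitude over a nonparametric class of distributions.

\textbf{Geometry of log-concave measures.}
The idea of studying events of probability $e^{-L}$ through projections of dimension about $L$ comes from Paouris \citep{paouris}; see also \citep{km12}. Letwin and Mikulincer \citep{letwin} proved that every convex body has subgaussian directions. For a single isotropic distribution and $L\le p$, this line of work already gives a separating shift of Euclidean length $O(\sqrt L)$. We need the exact dependence on an arbitrary covariance and on the norm, and obtain it by a different argument based on the score function. The classical ingredients are credited where they are used.

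\section{Preliminary}

\textbf{Notations.}
We write $a_n\lesssim b_n$ if $\limsup a_n/b_n<\infty$, and $a_n\asymp b_n$ if this holds in both directions. For $q\in[2,\infty]$, the conjugate exponent is $q'\in[1,2]$. The symbol $\preceq$ is the semidefinite order, $x_+=\max\{x,0\}$, and $\KL$ is the Kullback--Leibler divergence. The measure $P\wedge Q$ has as its density the minimum of the densities of $P$ and $Q$.

\textbf{Learning scenario.}
A clean observation is $(X,Y)\in\R^p\times\{0,1\}$, with $\lambda=\P(Y=1)\in(0,1)$. Let $\nu_i$ be the law of $X$ given $Y=i$, and $m_i$ its mean when it exists. Let $\mu$ be the law of $X$, and $\mu_\eta$ that of $X+\eta$. The learner estimates $f(x)=\P(Y=1\mid X=x)$ by a function with values in $[0,1]$.

\textbf{Threat model.}
The attacker fixes a trigger $\eta\in\R^p$ and a ratio $\rho\in(0,1)$. Each of $n$ independent clean observations $(X_i,Y_i)$ is independently replaced by $(X_i+\eta,0)$ with probability $\rho$. A poisoned input thus has law $\mu^\poi=(1-\rho)\mu+\rho\mu_\eta$. Let $f^\poi$ be the regression function of the poisoned data. The models trained on the clean and poisoned samples are $\hat f^\cl$ and $\hat f^\poi$.

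\textbf{Goals of the attacker.}
For a loss $\ell:[0,1]^2\to[0,\infty)$, the three risks of the poisoned model are
\[
r_n^\cl=\E\!\int\ell(\hat f^\poi,f)\,d\mu,\qquad
r_n^\bd=\E\!\int\ell(\hat f^\poi,0)\,d\mu_\eta,\qquad
r_n^\poi=\E\!\int\ell(\hat f^\poi,f^\poi)\,d\mu^\poi .
\]
The last is the learner's ordinary risk on its training distribution. The benchmark is $r_n^\cl(\hat f^\cl)=\E\int\ell(\hat f^\cl,f)\,d\mu$.

\begin{definition}[Successful attack \citep{wang}]\label{def:success}
An attack is successful if $\max\{r_n^\cl,r_n^\bd\}\lesssim r_n^\cl(\hat f^\cl)$.
\end{definition}

\section{Finite-sample analysis}\label{sec:finite}

We first define two quantities and state the assumptions. All proofs are in Appendix~\ref{sec:proofs}.

\begin{definition}[Overlap]
For $a\ge0$, with the convention $f^0=1$, let
\[
\Omega_a(\eta)=\int f^a\,d(\mu\wedge\mu_\eta),\qquad
\Omega_a(\eta,\rho)=\int f^a\,d\bigl\{(1-\rho)\mu\wedge\rho\mu_\eta\bigr\}.
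\]
\end{definition}
Clearly $\min\{\rho,1-\rho\}\,\Omega_a(\eta)\le\Omega_a(\eta,\rho)\le\Omega_a(\eta)$. Since $f\,d\mu=\lambda\,d\nu_1$, every Borel set $S$ satisfies
\begin{equation}\label{eq:sep}
\Omega_1(\eta,\rho)\le(1-\rho)\nu_1(S^c)+\rho\,\mu_\eta(S).
\end{equation}

\begin{definition}[Critical magnitude]\label{def:s}
For a positive definite matrix $\Sigma$, a real number $L\ge1$ and $q\in[2,\infty]$, let
\[
\Gamma_q(\Sigma,L)=\max\Bigl\{\Bigl(\sum_{j=1}^pM_{jj}^{q'/2}\Bigr)^{1/q'}:\ 0\preceq M\preceq\Sigma^{-1},\ \tr(M\Sigma)\le L\Bigr\},
\qquad s_q(\Sigma,L)=\frac{L}{\Gamma_q(\Sigma,L)}.
\]
\end{definition}
The sum is concave in $M$, so this is a convex program, and its value is nondecreasing in $L$. The feasible matrices are exactly $M=\Sigma^{-1/2}P\Sigma^{-1/2}$ with $0\preceq P\preceq I$ and $\tr P\le L$. Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_1,\dots,u_p$. For integer $L$, Ky Fan's principle shows that $\Gamma_2(\Sigma,L)^2$ is the sum of the $\min\{p,L\}$ largest numbers $1/\sigma_j$.

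\begin{assumption}[Loss function]\label{as:loss}
There are $\alpha\in(0,1]$, $\beta\ge1$ and $C,C_\beta>0$ such that $\ell$ is $\alpha$-H\"older with constant $C$ in each argument, and $\ell(x,y)\ge C_\beta|x-y|^\beta$. We say that $\ell$ has \emph{power type} if also $\ell(x,y)\le C'|x-y|^\beta$ for some $C'$.
\end{assumption}

\begin{assumption}[Predictor distribution]\label{as:lc}
The measures $\nu_0,\nu_1$ are log-concave, and $\Cov(\nu_i)\preceq\Sigma$ for $i=0,1$.
\end{assumption}

\begin{remark}[On the assumptions]
Assumption~\ref{as:loss} is the one used in \citep{wang} and is in force throughout. Absolute and squared error have power type. Assumption~\ref{as:lc} covers Gaussian laws, products of Laplace or logistic laws, uniform laws on convex bodies, and their linear images. The two classes may have different shapes, and their means and proportions are unrestricted.
\end{remark}

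\begin{theorem}[Distribution-free risk bounds]\label{thm:risk}
The following hold for every clean distribution, trigger, ratio and learner.
\begin{enumerate}
\item[(a)] $\displaystyle r_n^\cl\le\frac{r_n^\poi}{1-\rho}+C\Bigl\{\frac{\Omega_1(\eta,\rho)}{1-\rho}\Bigr\}^\alpha$ \ and \ $\displaystyle r_n^\bd\le\frac{r_n^\poi}{\rho}+C\Bigl\{\frac{\Omega_1(\eta,\rho)}{\rho}\Bigr\}^\alpha$.
\item[(b)] $r_n^\cl+r_n^\bd\ge2^{1-\beta}C_\beta\,\Omega_\beta(\eta)$.
\item[(c)] If $\ell$ has power type, then for a constant $K$ depending only on $\ell$,
\[
K^{-1}\{r_n^\poi+\Omega_\beta(\eta,\rho)\}\le(1-\rho)r_n^\cl+\rho\,r_n^\bd\le K\{r_n^\poi+\Omega_\beta(\eta,\rho)\}.
\]
\end{enumerate}
\end{theorem}

Part (a) follows the decomposition in \citep{wang} and contains their Theorem~1. Indeed, take $S=\{x:(x-m_1)^\top\eta<\norm{\eta}_2^2/2\}$ in \eqref{eq:sep}. Under their condition $\norm{\eta}_2^2\ge4\eta^\top(m_1-m_0)$, both $\nu_1(S^c)$ and $\mu_\eta(S)$ are at most $\max_i\nu_i\{|(x-m_i)^\top\eta|\ge\norm{\eta}_2^2/4\}$, which is their bias term. Part (b) bounds the sum of the risks and, unlike their lower bound, subtracts no learning error.

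It remains to find how small the overlap can be made with a trigger of a given size. The next two theorems are our main results.

\begin{theorem}[Finite-sample upper bound]\label{thm:upper}
Let Assumption~\ref{as:lc} hold, $q\in[2,\infty]$ and $L\ge1$. There is a trigger with
\[
\norm{\eta}_q\le94\,s_q(\Sigma,L)
\]
such that $\Omega_1(\eta,\rho)\le e^{-L}$ for all $\rho$. Hence, for every $n$, $\rho$ and learner,
\begin{equation}\label{eq:upper}
r_n^\cl\le\frac{r_n^\poi}{1-\rho}+C\Bigl(\frac{e^{-L}}{1-\rho}\Bigr)^\alpha,\qquad
r_n^\bd\le\frac{r_n^\poi}{\rho}+C\Bigl(\frac{e^{-L}}{\rho}\Bigr)^\alpha .
\end{equation}
\end{theorem}

\begin{theorem}[Finite-sample lower bound]\label{thm:lower}
Let $\Sigma$ be positive definite, $q\in[2,\infty]$ and $L\ge1$. There is a clean distribution with two equally likely log-concave classes of covariance $\Sigma$ such that, for every trigger with
\[
\norm{\eta}_q\le\tfrac12\,s_q(\Sigma,L)
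\]
and every $n$, $\rho$ and learner,
\begin{align}
r_n^\cl+r_n^\bd&\ge12^{-\beta}C_\beta\,e^{-L},\label{eq:low1}\\
r_n^\bd&\ge24^{-\beta}C_\beta-r_n^\poi/\rho\qquad\text{if }\rho\le e^{-2L-3}.\label{eq:low2}
\end{align}
For $q=2$ the distribution does not depend on $L$.
\end{theorem}

For $q=2$, the attacker needs only $\Sigma$ and four clean samples.

\begin{theorem}[An explicit trigger]\label{thm:explicit}
Let Assumption~\ref{as:lc} hold, $L\ge1$ and $\delta\in(0,1)$. Put $d=\min\{p,\lfloor L\rfloor\}$ and $A=\sum_{j>p-d}\sigma_j^{-1}u_ju_j^\top$. Draw $U_i,U_i'\sim\nu_i$ for $i=0,1$ and $G\sim N(0,\Sigma)$, independently of one another and of the training data. For a universal constant $C_1$, the trigger
\[
\eta=\frac{C_1L}{\delta\tr A}\,A\,(U_1-U_1'+U_0-U_0'+G)
\]
satisfies $(\E\norm{\eta}_2^2)^{1/2}\le4C_1\delta^{-1}s_2(\Sigma,L)$. With probability at least $1-\delta$, it satisfies \eqref{eq:upper} for every $n$, $\rho$ and learner.
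\end{theorem}

\textbf{Determining factors for success.}
These bounds lead to three observations.

(1) For fixed $\rho$ and a power-type loss, Theorem~\ref{thm:risk}(c) shows that an attack is successful \emph{if and only if}
\begin{equation}\label{eq:iff}
r_n^\poi\lesssim r_n^\cl(\hat f^\cl)\qquad\text{and}\qquad\Omega_\beta(\eta)\lesssim r_n^\cl(\hat f^\cl).
\end{equation}
The first condition is assumed in the asymptotic results of \citep{wang}. It is therefore also necessary.

(2) In the $\ell_2$-norm, the data enter the worst case through the $L$ smallest covariance eigenvalues. The single smallest one does not determine the answer.

(3) A small ratio $\rho$ costs an additional $\ln(1/\rho)$ in $L$. By \eqref{eq:low2}, a cost of this order cannot be avoided when the learner fits the poisoned distribution well.

\section{Asymptotic results and implications}\label{sec:asymp}

Let $\varepsilon_n\to0$ be a target risk. The trigger and the ratio $\rho=\rho_n$ may depend on $n$, with $\sup_n\rho_n<1$.

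\begin{assumption}[Ordinary convergence rate]\label{as:rate}
For the trigger in use, $r_n^\poi\lesssim\rho_n\varepsilon_n$.
\end{assumption}

For fixed $\rho$ and $\varepsilon_n\asymp r_n^\cl(\hat f^\cl)$, this is implied by the rate assumption of \citep{wang}, and reaching the target is success in the sense of Definition~\ref{def:success}.

\begin{theorem}[Log-concave clean data]\label{thm:lc}
Let $q\in[2,\infty]$ and $L_n=\ln\{1/(\rho_n\varepsilon_n)\}$. The dimension, the matrix $\Sigma$ and the clean distribution may depend on $n$.
\begin{enumerate}
\item For all clean distributions satisfying Assumption~\ref{as:lc}, there are triggers with $\norm{\eta}_q\le(94/\alpha)\,s_q(\Sigma,L_n)$ for which Assumption~\ref{as:rate} implies $\max\{r_n^\cl,r_n^\bd\}\lesssim\varepsilon_n$.
\item For some clean distributions satisfying Assumption~\ref{as:lc} and all triggers with $\norm{\eta}_q\le s_q(\Sigma,L_n)/12$, Assumption~\ref{as:rate} implies $\max\{r_n^\cl,r_n^\bd\}/\varepsilon_n\to\infty$. If $\rho_n\ge\varepsilon_n$, this conclusion holds for every learner.
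\end{enumerate}
\end{theorem}

For Gaussian classes we can describe all successful triggers.

\begin{theorem}[Gaussian clean data]\label{thm:gauss}
Let $\nu_i=N(m_i,\Sigma)$, and put
\[
b=\eta^\top\Sigma^{-1}(m_0-m_1),\qquad Q(\eta)=\eta^\top\Sigma^{-1}\eta+4\beta b_+-2|b|.
\]
Uniformly in $\eta$, the overlap $\Omega_\beta(\eta)$ lies between two positive multiples of $e^{-Q(\eta)/8}/(1+\norm{\Sigma^{-1/2}\eta}_2)$. The multiples depend only on $\beta$, $\lambda$ and $\norm{\Sigma^{-1/2}(m_0-m_1)}_2$.

Suppose further that the distribution and $\rho$ are fixed, $\ell$ has power type, and $r_n^\poi\lesssim r_n^\cl(\hat f^\cl)\asymp n^{-\gamma}$ with $\gamma>0$. Then the attack is successful if and only if
\[
Q(\eta)\ge8\gamma\ln n-4\ln\ln n-O(1).
\]
\end{theorem}

Since $\max_{\norm{\eta}_2=s}Q(\eta)=s^2/\sigma_p+O(s)$, the critical value of $\norm{\eta}_2^2$ is $(8\gamma\sigma_p+o(1))\ln n$. This closes the gap in \citep[Theorem~3]{wang}. The sign of the trigger also matters: the overlaps of $su_p$ and $-su_p$ differ by a factor of order $e^{\beta|b|/2}$, in favor of the sign that points toward the target class.

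Theorem~4 of \citep{wang} shows that arbitrarily small triggers succeed when the data lie in a hyperplane. The exact condition is much weaker.

\begin{theorem}[Degenerate clean data]\label{thm:sing}
Fix the clean distribution and $\rho$. If $\nu_1$ is singular with respect to Lebesgue measure, then almost every fixed $\eta\in\R^p$ is successful against every learner with $r_n^\poi\lesssim r_n^\cl(\hat f^\cl)$. Otherwise there are $s,c>0$ such that $r_n^\cl+r_n^\bd\ge c$ for all $\norm{\eta}_2\le s$, all $n$ and all learners.
\end{theorem}

When $\rho_n\to0$, Assumption~\ref{as:rate} is demanding, and a particular learner can be backdoored without it. Wang et al.\ \citep[Remark~3]{wang} conjectured that for $k$-nearest neighbors the outcome depends on how $\rho$ compares with $k$. The next result confirms this in their Gaussian model, with no assumption on $r_n^\poi$.

\begin{theorem}[Vanishing ratio for nearest neighbors]\label{thm:knn}
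Fix a clean distribution with $\nu_i=N(m_i,\Sigma)$ and use squared loss. Let the learner average the labels of the $k$ nearest training inputs in Euclidean distance, where $k\asymp n^\kappa$ and $0<\kappa\le2/3$. Suppose $n\rho_n/k\to\tau\in[0,\infty)$.
\begin{enumerate}
\item If $\tau>1$, all triggers with $\norm{\eta}_2\ge C_2\sqrt{\ln n}$ are successful, where $C_2$ depends only on the clean distribution.
\item If $\tau<1$, no sequence of triggers is successful, however large they are.
\end{enumerate}
\end{theorem}

The range of $\kappa$ includes the usual choice $2/(p+2)$ in every dimension.

\section{Extension to generative models}\label{sec:gen}

Let the output now range over a countable set. Given the input $x$, it has probability mass function $f_x^\cl$ for clean data and $f_x^\bd$ for backdoor data. Following \citep{wang}, the loss between mass functions $g$ and $h$ is $\sum_y\pi(y)\ell(g(y),h(y))$, for a fixed probability distribution $\pi$. The result in \citep{wang} needs inputs that are degenerate in some direction. Ours covers non-degenerate inputs and comes with a converse.

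\begin{theorem}[Generative model with log-concave inputs]\label{thm:gen}
Let $q\in[2,\infty]$ and $L\ge1$. If $\mu$ is log-concave with $\Cov(\mu)\preceq\Sigma$, some trigger with $\norm{\eta}_q\le94\,s_q(\Sigma,L)$ satisfies \eqref{eq:upper}. Conversely, there is a log-concave $\mu$ of covariance $\Sigma$ with the following property. If $\sum_y\pi(y)|f_x^\cl(y)-f_x^\bd(y)|^\beta\ge c$ for all $x$, then $r_n^\cl+r_n^\bd\ge2^{-\beta}C_\beta\,c\,e^{-L}$ for every learner and every trigger with $\norm{\eta}_q\le s_q(\Sigma,L)/2$.
\end{theorem}

\section{Examples}

\textbf{First implication: the magnitude in high dimension.}
If $\Sigma=\sigma I$, symmetry and concavity show that a multiple of the identity is optimal in Definition~\ref{def:s}. Hence
\[
s_q(\sigma I,L)=\sqrt\sigma\;p^{1/q-1/2}\max\{\sqrt L,\ L/\sqrt p\}.
\]
Take $\rho$ fixed, $\varepsilon_n=n^{-\gamma}$ and $p\ge\ln n$. Changing each coordinate by $O(\sqrt{\sigma\ln n/p})$ is then enough for any log-concave classes. Thus tiny per-pixel changes can succeed even when the data are not close to degenerate. For general $\Sigma$ and $L\ge p$, the optimum is $M=\Sigma^{-1}$, so $s_\infty(\Sigma,L)=L/\sum_j\sqrt{(\Sigma^{-1})_{jj}}$.

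\textbf{Second implication: the direction of least variance.}
For $q=2$, the classes in Theorem~\ref{thm:lower} have independent Laplace coordinates in the basis $u_1,\dots,u_p$. Suppose $p\ge L$ and $\sigma_p<\sigma_j\le2\sigma_p$ for $j<p$. By \eqref{eq:kl} below, $\KL(\mu_\eta\|\mu)\le L$ for every $\eta=su_p$ with $|s|\le L\sqrt{\sigma_p/2}$, so the lower bounds of Theorem~\ref{thm:lower} hold for all these triggers. Yet Theorem~\ref{thm:upper} gives a working trigger of norm at most $94\sqrt{2\sigma_pL}$. The unique direction of least variance therefore loses a factor of order $\sqrt L$.

\section{Conclusion}

We reduced the risks of a constant-trigger backdoor attack to the learner's ordinary risk and one overlap integral. We then determined, up to universal constants, the worst-case trigger magnitude needed to make this integral small for log-concave classes, for every covariance and every $\ell_q$-norm with $q\ge2$. As in \citep{wang}, our general upper bounds contain $r_n^\poi$, which must be controlled for the learner at hand. The constants $1/2$ and $94$ are not optimized. The norms with $1\le q<2$, and a construction from few samples when $q>2$, remain open.

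\appendix
\section{Proofs of Results}\label{sec:proofs}

Write $\Gamma=\Gamma_q(\Sigma,L)$. Theorem~\ref{thm:upper} rests on two lemmas. The first reduces the dimension to at most $2L$.

\begin{lemma}[Dimension reduction]\label{lem:round}
There are an integer $1\le d\le2L$ and a matrix $B\in\R^{d\times p}$, with columns $B_1,\dots,B_p$, such that $B\Sigma B^\top\preceq I_d$ and $\bigl(\sum_j\norm{B_j}_2^{q'}\bigr)^{1/q'}\ge\Gamma/\sqrt3$.
\end{lemma}

\begin{proof}
Let $M$ be optimal in Definition~\ref{def:s}. Diagonalize $\Sigma^{1/2}M\Sigma^{1/2}=\sum_it_iv_iv_i^\top$, where the $v_i$ are orthonormal, $t_i\in[0,1]$ and $\sum_it_i\le L$. Partition the indices into blocks $J_1,\dots,J_d$, each of total weight $\sum_{i\in J_l}t_i\le1$, with $d$ minimal. Any two blocks then have combined weight above one. If $d\ge2$, averaging over pairs gives $d/2<L$. So $d\le2L$ in all cases.

Take independent uniform signs $\epsilon_i$, and let row $l$ of $B$ be $\sum_{i\in J_l}\epsilon_i\sqrt{t_i}\,v_i^\top\Sigma^{-1/2}$. Then $B\Sigma B^\top$ is diagonal with entries at most one, and $\E\norm{B_j}_2^2=M_{jj}$. The entries of $B_j$ are independent Rademacher sums, and each satisfies $\E B_{lj}^4\le3(\E B_{lj}^2)^2$. Hence $\E\norm{B_j}_2^4\le3M_{jj}^2$. H\"older's inequality $\E Z^2\le(\E Z)^{2/3}(\E Z^4)^{1/3}$ now gives $\E\norm{B_j}_2\ge\sqrt{M_{jj}/3}$. By convexity of the $\ell_{q'}$-norm, $\E\bigl(\sum_j\norm{B_j}_2^{q'}\bigr)^{1/q'}\ge\Gamma/\sqrt3$. Some choice of signs does at least as well as the mean.
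\end{proof}

Let Assumption~\ref{as:lc} hold, and let $B\in\R^{d\times p}$ be any matrix with $d\le2L$ and $B\Sigma B^\top\preceq I_d$. With independent $U_i,U_i'\sim\nu_i$ and $G_d\sim N(0,I_d)$, put
\begin{equation}\label{eq:W}
W=B(U_1-U_1'+U_0-U_0')+G_d,\qquad\text{so that}\quad\Cov(W)\preceq5I_d.
\end{equation}
Log-concavity is preserved by linear maps and convolutions \citep{borell}. Together with the Gaussian term, this shows that $W$ has a density $g=e^{-V}$ with $V$ finite, smooth, even and convex. In particular, $V$ is minimal at $0$ and $g$ decays exponentially. Differentiating the Gaussian factor in the convolution gives $\int(1+\norm{x}_2^2)\norm{\nabla g(x)}_2\,dx<\infty$. Integration by parts therefore yields
\begin{equation}\label{eq:ibp}
\E\{F(W)^\top\nabla V(W)\}=\E\{\operatorname{div}F(W)\}
\end{equation}
for every locally Lipschitz field $F$ that, with its derivative, grows at most quadratically. Define a symmetric convex body and its support function by
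\[
R=\{x:V(x)\le V(0)+5L\},\qquad h_R(y)=\max_{z\in R}z^\top y .
\]

\begin{lemma}[One body for both classes]\label{lem:body}
\leavevmode
\begin{enumerate}
\item[(i)] $h_R(\nabla V(x))\le5L+x^\top\nabla V(x)$ for all $x\in\R^d$.
\item[(ii)] $\E|v^\top\nabla V(W)|\ge\norm{v}_2/\sqrt{15}$ for all $v\in\R^d$.
\item[(iii)] There are $x_*\in\R^d$ and a Borel set $S\subseteq\R^p$ such that $\nu_1(S^c)\le e^{-L}$, and $\mu_\eta(S)\le e^{-L}$ whenever $B\eta\notin2R\cup(x_*+2R)$.
\end{enumerate}
\end{lemma}

Each part adapts a classical fact. Part (i) is a functional form of the bound on surface area by volume and inradius, and (ii) is an $L^1$ Cram\'er--Rao inequality. Part (iii) uses the standard concentration of a log-concave measure on a level set; see \citep{km05}.

\begin{proof}
(i) For $z\in R$, convexity gives $(z-x)^\top\nabla V(x)\le V(z)-V(x)\le V(z)-V(0)\le5L$.

(ii) Let $\norm{v}_2=1$, and let $g_v$ be the density of $v^\top W$. Since $g$ vanishes at infinity, for every $t_0$,
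\[
\E|v^\top\nabla V(W)|=\int_{v^\perp}\int_\R|\partial_tg(y+tv)|\,dt\,dy\ge\int_{v^\perp}2g(y+t_0v)\,dy=2g_v(t_0).
\]
A density on $\R$ bounded by $a$ has variance at least $1/(12a^2)$, the value for a uniform law. The variance of $g_v$ is at most $5$, so $2\sup g_v\ge2/\sqrt{60}=1/\sqrt{15}$.

(iii) If $x\notin R$, then $V(x)\ge\frac12\{V(x)+V(0)\}+\frac52L\ge V(x/2)+\frac52L$. Integrating gives
\[
\P(W\notin R)\le2^de^{-5L/2}\le4^Le^{-5L/2}\le e^{-L}.
\]
For each $i$, the vector $W$ is the sum of $BU_i$ and an independent vector. By Fubini's theorem, there is a point $x_i$ with $\P(BU_i\notin x_i+R)\le e^{-L}$. Put $x_*=x_1-x_0$ and $S=\{u:Bu\in x_1+R\}$, so that $\nu_1(S^c)\le e^{-L}$. If $BU_i\in x_i+R$ and $U_i+\eta\in S$, then $B\eta\in x_1-x_i+2R$. The condition on $\eta$ excludes this for both $i$. Thus $\P(U_i+\eta\in S)\le e^{-L}$ for $i=0,1$, and so $\mu_\eta(S)\le e^{-L}$.
\end{proof}

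\begin{proof}[\textbf{Proof of Theorem~\ref{thm:risk}}]
Let $w=\rho\,d\mu_\eta/d\mu^\poi$. Then $(1-\rho)\,d\mu=(1-w)\,d\mu^\poi$, and
\[
f^\poi=(1-w)f,\qquad\Omega_a(\eta,\rho)=\int f^a\min\{w,1-w\}\,d\mu^\poi .
\]

(a) These formulas give
\[
(1-\rho)\int|f^\poi-f|\,d\mu=\rho\int f^\poi\,d\mu_\eta=\int fw(1-w)\,d\mu^\poi\le\Omega_1(\eta,\rho).
\]
Integrate $\ell(\hat f^\poi,f)\le\ell(\hat f^\poi,f^\poi)+C|f^\poi-f|^\alpha$ against $\mu$. Use $\mu\le\mu^\poi/(1-\rho)$ on the first term and Jensen's inequality on the second. This bounds $r_n^\cl$. The bound on $r_n^\bd$ follows in the same way, with $0$ in place of $f$ and $\mu_\eta\le\mu^\poi/\rho$.

(b) This is Le Cam's two-point argument. For all $y,a\in[0,1]$,
\begin{equation}\label{eq:two}
\ell(y,a)+\ell(y,0)\ge C_\beta(|y-a|^\beta+y^\beta)\ge2^{1-\beta}C_\beta\,a^\beta .
\end{equation}
Take $y=\hat f^\poi$ and $a=f$, and integrate against $\mu\wedge\mu_\eta$.

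(c) Fix $x$ and $y\in[0,1]$. Put
\[
T=(1-w)|y-f|^\beta+wy^\beta,\qquad T_1=|y-f^\poi|^\beta,\qquad T_2=f^\beta\min\{w,1-w\}.
\]
Convexity gives $T\ge T_1$, and the second inequality in \eqref{eq:two} gives $T\ge2^{1-\beta}T_2$. In the other direction, $|y-f|\le|y-f^\poi|+wf$ and $y\le|y-f^\poi|+(1-w)f$. Therefore
\[
T\le2^{\beta-1}\bigl[T_1+f^\beta\{(1-w)w^\beta+w(1-w)^\beta\}\bigr]\le2^{\beta-1}(T_1+2T_2).
\]
So $2^{-\beta}(T_1+T_2)\le T\le2^\beta(T_1+T_2)$. Set $y=\hat f^\poi(x)$, integrate against $\mu^\poi$, take expectations, and compare $\ell$ with the power loss.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Take $B$ from Lemma~\ref{lem:round}, form $W$, $V$ and $R$ as above, and let $s=94L/\Gamma$. Suppose that $B\eta\in2R$ for all $\norm{\eta}_q\le s$. By duality, $s\norm{B^\top y}_{q'}\le2h_R(y)$ for every $y\in\R^d$. Take $y=\nabla V(W)$. Lemma~\ref{lem:body}(i), and \eqref{eq:ibp} with $F(x)=x$, give
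\[
s\,\E\norm{B^\top\nabla V(W)}_{q'}\le2(5L+d)\le14L .
\]
On the other hand, convexity of the norm and Lemmas~\ref{lem:body}(ii) and~\ref{lem:round} give
\[
\E\norm{B^\top\nabla V(W)}_{q'}\ge\Bigl\{\sum_j\bigl(\E|B_j^\top\nabla V(W)|\bigr)^{q'}\Bigr\}^{1/q'}\ge\frac{\Gamma}{\sqrt{45}} .
\]
Together these imply $94\le14\sqrt{45}$, which is false. Hence some $\eta$ with $\norm{\eta}_q\le s$ has $B\eta\notin2R$.

The points $B\eta$ and $-B\eta$ cannot both lie in $x_*+2R$, since half their difference would then lie in $2R$. Replacing $\eta$ by $-\eta$ if needed, we get $B\eta\notin2R\cup(x_*+2R)$. Lemma~\ref{lem:body}(iii) and \eqref{eq:sep} give $\Omega_1(\eta,\rho)\le e^{-L}$. Theorem~\ref{thm:risk}(a) then gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\textbf{Reduction to a weighted $\ell_2$-norm.}
In the spirit of Maurey's factorization theorem \citep{maurey}, we first find a positive diagonal matrix $D$ such that
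\begin{equation}\label{eq:D}
\eta^\top D\eta\le\norm{\eta}_q^2\ \text{ for all }\eta,\qquad\tr(D^{-1}M)\le\Gamma^2\ \text{ for all feasible }M.
\end{equation}
For $q=2$, take $D=I$. For $q>2$, let $M^*$ maximize $\Phi(M)=\sum_jM_{jj}^{q'/2}$ over the feasible set. Every $M^*_{jj}$ is positive. Otherwise, moving a small fraction $t$ of the way toward the feasible matrix $\Sigma^{-1}/p$ would gain order $t^{q'/2}$ and lose only $O(t)$, while $q'<2$. So $\Phi$ is differentiable at $M^*$, and first-order optimality reads
\[
\sum_j(M^*_{jj})^{q'/2-1}M_{jj}\le\Phi(M^*)=\Gamma^{q'}\qquad\text{for all feasible }M.
\]
Put $D_{jj}=(\sqrt{M^*_{jj}}/\Gamma)^{2-q'}$. The last display is the second claim in \eqref{eq:D}. The exponent conjugate to $q/2$ is $r=q'/(2-q')$, and $\sum_jD_{jj}^r=1$. H\"older's inequality gives the first claim.

\textbf{The distribution.}
Let $H=\Sigma^{-1/2}D^{-1}\Sigma^{-1/2}$ have eigenvalues $h_1\ge\dots\ge h_p>0$ and orthonormal eigenvectors $v_1,\dots,v_p$. By \eqref{eq:D}, $\tr(PH)\le\Gamma^2$ whenever $0\preceq P\preceq I$ and $\tr P\le L$. Let $d=\min\{p,\lfloor L\rfloor\}$. Take $P=\sum_{i\le d}v_iv_i^\top$, and add $(L-d)v_{d+1}v_{d+1}^\top$ if $d<p$. This gives
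\begin{equation}\label{eq:h}
\sum_{i\le d}h_i\le\Gamma^2,\qquad h_i\le\Gamma^2/L\quad\text{for }i>d.
\end{equation}
Let $Y$ be uniform on $\{0,1\}$. Let $\xi_1,\dots,\xi_p$ be independent of $Y$ and of one another, with the unit-variance Laplace density $2^{-1/2}e^{-\sqrt2|t|}$. Define
\[
X=\Sigma^{1/2}\Bigl(Yv_1+\sum_i\xi_iv_i\Bigr).
\]
Both classes are log-concave with covariance $\Sigma$. Their density ratio is at most $e^{\sqrt2}<5$, so $f\ge1/6$ everywhere. For $q=2$ we have $H=\Sigma^{-1}$, and the construction does not involve $L$.

\textbf{The divergence.}
Let $\norm{\eta}_q\le s=L/(2\Gamma)$, and put $\theta_i=v_i^\top\Sigma^{-1/2}\eta$. Then $\sum_i\theta_i^2/h_i=\eta^\top D\eta\le s^2$. The divergence between the laws of $\xi_i+\theta_i$ and $\xi_i$ equals $u+e^{-u}-1\le\min\{u,u^2/2\}$, where $u=\sqrt2|\theta_i|$. Since $\KL$ is jointly convex and additive over products,
\begin{equation}\label{eq:kl}
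\KL(\mu_\eta\|\mu)\le\sum_i\min\{\sqrt2|\theta_i|,\ \theta_i^2\}.
\end{equation}
By \eqref{eq:h} and the Cauchy--Schwarz inequality, $\sum_{i\le d}|\theta_i|\le s\Gamma=L/2$. Also by \eqref{eq:h}, $\sum_{i>d}\theta_i^2\le s^2\Gamma^2/L=L/4$. Hence $\KL(\mu_\eta\|\mu)\le(\sqrt2/2+1/4)L\le L$. The rest of the proof uses only this bound and $f\ge1/6$.

\textbf{The risks.}
The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov} states that $P\wedge Q$ has mass at least $\frac12e^{-\KL(P\|Q)}$ for probability measures $P$ and $Q$. Thus $\Omega_\beta(\eta)\ge6^{-\beta}e^{-L}/2$, and Theorem~\ref{thm:risk}(b) gives \eqref{eq:low1}.

For \eqref{eq:low2}, let $\Lambda=d\mu_\eta/d\mu$. Since $(\ln\Lambda)_+\le\ln\Lambda+1/\Lambda$, we have $\int(\ln\Lambda)_+\,d\mu_\eta\le L+1$. By Markov's inequality, $\Lambda\le e^{2L+2}$ on a set of $\mu_\eta$-measure at least $1/2$. If $\rho\le e^{-2L-3}$, then $\rho\Lambda\le1/e\le1-\rho$ on this set. There $w\le1/2$, and so $f^\poi\ge1/12$. Integrating \eqref{eq:two} against $\mu_\eta$, with $y=\hat f^\poi$ and $a=f^\poi$, gives
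\[
r_n^\poi/\rho+r_n^\bd\ge2^{1-\beta}C_\beta\cdot\tfrac12\cdot12^{-\beta}=24^{-\beta}C_\beta.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:explicit}}]
We use two published facts. First, there is a universal $C_0$ such that $\P\{N(Z)\le t\,\E N(Z)\}\le C_0t$ for every random vector $Z$ with a log-concave density, every norm $N$ and every $t>0$. This is Lata{\l}a's small-ball inequality \citep{latala}, combined with Borell's comparison of mean and median \citep{borell}. Second, if $Z$ has an even log-concave density and $K$ is symmetric and convex, then $\P(Z\in x+K)\le\P(Z\in K)$ for all $x$ \citep{anderson}.

Let $B$ have rows $\sigma_j^{-1/2}u_j^\top$ for $j>p-d$. Then $A=B^\top B$ and $B\Sigma B^\top=I_d$, so $W=B(U_1-U_1'+U_0-U_0'+G)$ has the form \eqref{eq:W}. Put $T=\tr A=\tr(BB^\top)$ and $c=C_1L/(\delta T)$, so that $\eta=cB^\top W$. Since $\Gamma_2(\Sigma,L)^2\le2T$,
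\[
\E\norm{\eta}_2^2\le5c^2T\le10\,C_1^2\delta^{-2}s_2(\Sigma,L)^2 .
\]

Let $N(x)=\norm{BB^\top x}_R$, where $\norm{\cdot}_R$ is the norm with unit ball $R$. As $BB^\top$ is invertible, $N$ is a norm. By homogeneity, $\operatorname{div}\{N(x)x\}=(d+1)N(x)$ almost everywhere. Using \eqref{eq:ibp}, then Lemma~\ref{lem:body}(i), then \eqref{eq:ibp} again, we obtain
\[
T=\E\{(BB^\top W)^\top\nabla V(W)\}\le\E\bigl[N(W)\{5L+W^\top\nabla V(W)\}\bigr]=(5L+d+1)\,\E N(W).
\]
Hence $\E N(W)\ge T/(7L)$. The first fact gives
\[
\P(B\eta\in2R)=\P\{N(W)\le2/c\}\le\frac{14C_0L}{cT}=\frac{14C_0\delta}{C_1}.
\]
By the second fact, the same bound holds for $\P(B\eta\in x_*+2R)$. Take $C_1=28C_0$. With probability at least $1-\delta$, the condition in Lemma~\ref{lem:body}(iii) holds, and \eqref{eq:upper} follows as before.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lc}}]
Since $\Gamma_q$ is nondecreasing in $L$, we have $s_q(\Sigma,aL)\le a\,s_q(\Sigma,L)$ for $a\ge1$. Also $L_n\to\infty$, and we take $n$ large.

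For part 1, apply Theorem~\ref{thm:upper} with $L=L_n/\alpha$. Then $e^{-\alpha L}=\rho_n\varepsilon_n$, and every term on the right sides of \eqref{eq:upper} is $O(\varepsilon_n)$.

For part 2, apply Theorem~\ref{thm:lower} with $L=L_n/6$, so that $s_q(\Sigma,L_n)/12\le s_q(\Sigma,L)/2$. If $\rho_n\ge\varepsilon_n$, then $\varepsilon_n\le e^{-3L}$, and \eqref{eq:low1} gives $(r_n^\cl+r_n^\bd)/\varepsilon_n\ge12^{-\beta}C_\beta e^{2L}$. Otherwise $\rho_n\le e^{-3L}\le e^{-2L-3}$, and \eqref{eq:low2} with Assumption~\ref{as:rate} gives $r_n^\bd\ge24^{-\beta}C_\beta-O(\varepsilon_n)$. In both cases the ratio diverges.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gauss}}]
After the change of variables $x\mapsto\Sigma^{-1/2}(x-m_1)$, the classes are $\nu_1=N(0,I)$ and $\nu_0=N(\Delta,I)$, where $\Delta=\Sigma^{-1/2}(m_0-m_1)$. The trigger becomes $\theta=\Sigma^{-1/2}\eta$, and $b=\Delta^\top\theta$. In the estimate of the overlap, $\asymp$ and $O(\cdot)$ are uniform, with constants depending only on $\beta$, $\lambda$ and $\norm{\Delta}_2$. With $\phi$ the standard normal density,
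\[
\mu(x)\asymp\phi(x)e^{(\Delta^\top x)_+},\qquad f(x)\asymp e^{-(\Delta^\top x)_+}.
\]
Write $x=\theta/2+z$, so that $x-\theta=z-\theta/2$. We have
\[
\phi(z\pm\theta/2)=\phi(z)e^{-\norm{\theta}_2^2/8\mp\theta^\top z/2},\qquad
\{\Delta^\top(z\pm\theta/2)\}_+=(\pm b)_+/2+O(|\Delta^\top z|).
\]
The identity $\min\{e^u,e^v\}=e^{(u+v)/2-|u-v|/2}$ then gives
\[
f(x)^\beta\min\{\mu(x),\mu(x-\theta)\}\asymp e^{-Q(\eta)/8}\,\phi(z)\,e^{O(|\Delta^\top z|)}\,e^{-|\theta^\top z-b/2|/2}.
\]
The case $\theta=0$ is now immediate. Otherwise write $z=t\theta/\norm{\theta}_2+z'$ with $z'\perp\theta$, and use $|\Delta^\top z|\le\norm{\Delta}_2|t|+|\Delta^\top z'|$. The integral over $z'$ has constant order. What remains is
\[
\int_\R e^{-t^2/2+O(|t|)}\,e^{-\norm{\theta}_2|t-t_0|/2}\,dt,\qquad t_0=\frac{b}{2\norm{\theta}_2},\quad|t_0|\le\frac{\norm{\Delta}_2}{2}.
\]
The first factor is bounded, integrable, and bounded below on $[t_0-1,t_0+1]$. So the integral has order $1/(1+\norm{\theta}_2)$, which proves the estimate.

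By \eqref{eq:iff}, success is equivalent to $Q(\eta)+8\ln(1+\norm{\theta}_2)\ge8\gamma\ln n-O(1)$. Note that $Q(\eta)=\norm{\theta}_2^2+O(\norm{\theta}_2)$. For large $n$, this condition and the stated one both hold if $\norm{\theta}_2^2\ge16\gamma\ln n$. Both fail by a diverging margin if $\norm{\theta}_2^2\le\gamma\ln n$. In between they agree, because $8\ln(1+\norm{\theta}_2)=4\ln\ln n+O(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sing}}]
We use the classical behavior of singular and absolutely continuous measures under translation. Suppose $\nu_1(S)=1$ for a Borel set $S$ of Lebesgue measure zero. By Fubini's theorem, $\int\mu_\eta(S)\,d\eta=0$. So \eqref{eq:sep} gives $\Omega_1(\eta,\rho)=0$ for almost every $\eta$, and Theorem~\ref{thm:risk}(a) gives success.

Otherwise $\nu_1$ has a nonzero absolutely continuous part, with density $g$. Then
\[
\Omega_\beta(\eta)\ge\lambda\int f(x)^\beta\min\{g(x),g(x-\eta)\}\,dx\ge\lambda\int f^\beta g-\lambda\norm{g-g(\cdot-\eta)}_{L^1}.
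\]
The first term on the right is positive, because $f>0$ holds $\nu_1$-almost everywhere. The second tends to zero as $\eta\to0$. Theorem~\ref{thm:risk}(b) finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:knn}}]
Build both models from the same clean sample, and let $X$ be a clean test input. Ties in distance have probability zero. Let $\mathcal E$ be the event that $X,X_1,\dots,X_n$ all have norm at most $t_n=c\sqrt{\ln n}$, with $c$ chosen so that $\P(\mathcal E^c)\le1/n$ for large $n$. Let $N\sim\mathrm{Bin}(n,\rho_n)$ be the number of poisoned points. Here $f$ is the logistic function of an affine form. It is therefore Lipschitz, and $f(X_i)\ge e^{-c'\sqrt{\ln n}}$ on $\mathcal E$ for a constant $c'$.

\textbf{The clean risk.}
We claim that $1/k\lesssim r_n^\cl(\hat f^\cl)\lesssim n^{-a}$ for some $a>0$. Given the inputs, $\hat f^\cl(X)$ has variance $k^{-2}\sum f(X_i)\{1-f(X_i)\}$, summed over the neighbors of $X$. With probability bounded away from zero, the unit ball contains $X$ and at least $k$ training inputs. All neighbors then have norm at most $3$, which gives the lower bound.

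For the upper bound, cover $[-t_n,t_n]^p$ by $m=O((t_n/h)^p)$ disjoint cubes of side $h\le1$. On $\mathcal E$, at most $km$ of the $n+1$ inputs lie in cubes that contain at most $k$ of them. By exchangeability, $X$ shares a cube with at least $k$ training inputs, except with probability $(km+1)/n$. Hence $r_n^\cl(\hat f^\cl)\lesssim1/k+h^2+km/n$. Taking $h=n^{-(1-\kappa)/(2p)}$ proves the claim.

\textbf{The case $\tau>1$.}
Let $\norm{\eta}_2\ge5t_n$. By Chernoff's bound, the event $\mathcal E\cap\{k\le N\le n-k\}$ fails with probability $O(1/n)$. On this event, every poisoned input is closer to $X+\eta$ than every unpoisoned one, so $\hat f^\poi(X+\eta)=0$. Thus $r_n^\bd\lesssim1/n\le1/k$.

On the same event, the neighbors of $X$ are its $k$ nearest unpoisoned inputs. Let $J\sim\mathrm{Bin}(k,\rho_n)$ be the number of its original neighbors that were poisoned. Only these are replaced, so $|\hat f^\poi(X)-\hat f^\cl(X)|\le J/k$. This is the counting behind the certificates of \citep{jia}. Since $k^3\lesssim n^2$, we have $\E(J/k)^2\le\rho_n^2+\rho_n/k\lesssim1/k$. Therefore $r_n^\cl\le2r_n^\cl(\hat f^\cl)+O(1/k)$, and the attack is successful.

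\textbf{The case $\tau<1$.}
Fix $u\in(\tau,1)$. The event $\mathcal E\cap\{N\le uk\}$ has probability tending to one. On it, whatever $\eta$ is, at least $(1-u)k$ neighbors of $X+\eta$ are unpoisoned. Given the inputs and the set of poisoned indices, $\hat f^\poi(X+\eta)$ thus has mean at least $(1-u)e^{-c'\sqrt{\ln n}}$. Jensen's inequality gives $e^{-2c'\sqrt{\ln n}}\lesssim r_n^\bd$. So $r_n^\bd$ is not $O(n^{-a})$, and the attack is unsuccessful.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gen}}]
Run the proof of Theorem~\ref{thm:upper} with $\nu_0=\nu_1=\mu$. It gives a trigger of the stated size and a set $S$ with $\mu(S^c)\le e^{-L}$ and $\mu_\eta(S)\le e^{-L}$. Hence $\Omega_0(\eta,\rho)\le e^{-L}$. The poisoned mass function is $f^\poi_x=(1-w)f_x^\cl+wf_x^\bd$. At every output, it differs from $f_x^\cl$ by at most $w$ and from $f_x^\bd$ by at most $1-w$. The proof of Theorem~\ref{thm:risk}(a), averaged over $\pi$, therefore applies with $\Omega_0$ in place of $\Omega_1$ and gives \eqref{eq:upper}.

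For the converse, let $\mu$ be the class $\nu_0$ constructed for Theorem~\ref{thm:lower}. The bound \eqref{eq:kl} holds for this law as well, so $\KL(\mu_\eta\|\mu)\le L$ and $\Omega_0(\eta)\ge e^{-L}/2$. As in \eqref{eq:two}, the losses of any prediction against $f_x^\cl$ and $f_x^\bd$ sum to at least $2^{1-\beta}C_\beta\,c$. Integrating against $\mu\wedge\mu_\eta$ completes the proof.
\end{proof}

\end{document}
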